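\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{\bf Minimax Rates for Deep Multitask Rank Learning with Shared Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcomes of different types can be analyzed jointly through a transformation model in which $T$ tasks depend on the same $p_s$ of $p$ predictors. For a deep smoothed rank estimator in this model, Li, Wang, Zhang and Ma (2026) obtained excess-risk rates for bounded $T$, independent errors and $p<n$. The best of these is $n^{-\beta/(2\beta+2p_s)}\log^4n$ for $\beta$-smooth targets. We determine the minimax excess risk up to constants, simultaneously in $n$, $p$, $T$, the error correlation across tasks and the signal strength of each task. With independent errors and no lower bound on the signal, the rate per task is
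\[
n^{-\beta/(2\beta+p_s)}+\sqrt{\frac{\log p}{nT}}+\frac{\log p}{n}\qquad(\log p\le n).
\]
Thus consistency is possible exactly when $\log p=o(n)$, and sharing reduces the cost of selecting predictors until $T$ reaches $n/\log p$. When dependence among the errors is carried by a Gaussian vector with correlation matrix $R$, $T$ is replaced by $T^2/\max_{\omega\in\{\pm1\}^T}\omega^\top R\omega$. A smoothed rank network that uses at most $p_s$ inputs attains these rates, apart from a logarithm in the first term, without knowing the correlation or the signal strengths.
\end{abstract}

\section{Introduction}

Many studies record several outcomes on the same subjects, some continuous and some discrete, together with a large number of candidate predictors. A joint analysis is attractive because the relevant predictors need to be found only once. The size of this gain is less clear. All tasks are observed at the same predictor values and their errors may be correlated, so $T$ outcomes on $n$ subjects are not $nT$ independent observations.

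For linear models the gain is well understood. \citet{Lounici} showed that, with fixed designs and independent Gaussian errors, shared sparsity divides the $\log p$ cost of selection by $T$. \citet{LimKolar} obtained a similar effect in transfer learning, and \citet{JinRao} studied the limits of support recovery from several responses with one measurement matrix. For a single nonparametric regression, \citet{YangTokdar} showed that the minimax risk is the sum of an estimation term and a selection term. These results rely on additive errors on a known scale.

Rank criteria, introduced for transformation models by \citet{Han}, need no such scale. \citet{CLV} and \citet{CR} derived fast rates for ranking under low-noise conditions, and \citet{GR} treated sparse additive bipartite ranking. For a single task, \citet{Wang} proved the rate $n^{-\beta/(2\beta+p_s)}\log^3n$ for an unsmoothed deep rank estimator in fixed dimension, with extensions to $p\ll n^{1/2}$. \citet{NakadaCai} obtained nearly minimax rates for a ranking task that shares a representation with a contrastive task. None of these works describes how rank risk depends on the number of tasks.

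The closest work is that of \citet{Li}, who introduced the multitask model and the objective studied here. Their Theorem 1 bounds the total excess risk by a multiple of
\begin{equation}\label{eq:old}
T\sqrt{n^{-1}SD\log S\,\log(n/a_n)}+Ta_n^{-1}(MN)^{-2\beta/p_s}+Ta_n\log a_n^{-1}+\lambda_n\sqrt p ,
\end{equation}
where $S,D,M,N$ describe the network, $a_n$ is a smoothing level and $\lambda_n$ is a penalty level. For bounded $T$, this gives $n^{-\beta/(2\beta+2p_s)}\log^4n$ when $p$ grows slowly, and slower rates as $p$ approaches $n$. The bound is uninformative for $p\ge n$, its leading terms are proportional to $T$, and no lower bound accompanies it.

In this work, we replace \eqref{eq:old} by an oracle inequality that is logarithmic in $p$, holds for every $T$ and allows dependent errors. We then prove a matching minimax lower bound for every error correlation matrix and every profile of signal strengths below a fixed constant. The exponents $\beta/(2\beta+p_s)$ and $2\beta/(2\beta+p_s)$ that appear are familiar from single-task theory. What is new is the sharp cost of finding the shared predictors. This cost has two parts. One comes from the errors and decreases with an explicit effective number of tasks. The other comes from the common design and does not decrease with $T$ at all.

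\section{Method}

\subsection{Multitask Transformation Model}

The data $(x_i,y_{1i},\ldots,y_{Ti})$, $i=1,\ldots,n$, are $n\ge2$ independent copies of $(X,Y_1,\ldots,Y_T)$. Here $X$ has an arbitrary distribution on $[0,1]^p$, $p\ge2$, and
\begin{equation}\label{eq:model}
Y_t=\mathcal D_t\{f_t^*(X)+\epsilon_t\},\qquad t=1,\ldots,T,
\end{equation}
with unknown nondecreasing functions $\mathcal D_t$. We describe the dependence among the errors by a correlation matrix $R$, which may be singular.

\begin{assumption}\label{as:err}
$\epsilon_t=h_t(Z_t,\xi_t)$ for measurable functions $h_t$, where $Z\sim N(0,R)$ and the variables $X,Z,\xi_1,\ldots,\xi_T$ are mutually independent.
\end{assumption}

The choice $R=I$ covers arbitrary independent errors, as assumed by \citet{Li}. Errors with a Gaussian copula are covered by its correlation matrix. The matrix of ones covers every joint error law, because every law on $\mathbb R^T$ is the image of one normal variable. No moments are required.

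Let $(\widetilde X,\widetilde Y_t)$ be an independent copy of $(X,Y_t)$. Write $\Delta f=f(X)-f(\widetilde X)$ and $s(u;a)=1/(1+e^{-u/a})$. The population rank criterion and its smoothed version are
\[
H_t(f)=\E\big[I(Y_t>\widetilde Y_t)\{I(\Delta f>0)+\tfrac12I(\Delta f=0)\}\big],\quad
H_{t,a}(f)=\E\big[I(Y_t>\widetilde Y_t)s(\Delta f;a)\big].
\]
Tied scores receive half credit, so that $H_t=\lim_{a\to0}H_{t,a}$. When $f(X)$ has no atoms, $H_t(f)$ is the criterion of \citet{Li}. For $\bff=(f_1,\ldots,f_T)$, the excess risk and its smoothed version are
\[
\cR(\bff)=\sum_{t=1}^T\{H_t(f_t^*)-H_t(f_t)\},\qquad
\cR_a(\bff)=\sum_{t=1}^T\{H_t(f_t^*)-H_{t,a}(f_t)\}.
\]

\subsection{Deep Smoothed Rank-based Estimation}

We use the networks of \citet{Li},
\[
f_{\theta_t}=\mathcal L_D^t\circ\sigma\circ\cdots\circ\mathcal L_1^t\circ\sigma\circ\mathcal L_0,\qquad \sigma(z)=z/(1+e^{-z}).
\]
The maps $\mathcal L_l^t$ are affine, and the first layer $\mathcal L_0(x)=\mathbf W_0x+\boldsymbol b_0$ is common to all tasks. Let $\Theta$ be the set of parameters with depth $D\ge1$ and hidden width $W\ge2$ such that:
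\begin{itemize}
\item each $f_{\theta_t}$ has at most $S\ge1$ nonzero parameters, all bounded in absolute value by $B\ge2$;
\item $\mathbf W_0$ has at most $k$ nonzero columns, where $1\le k\le p$.
\end{itemize}
For $a_n\in(0,1]$ and $\lambda_n\ge0$, let $\hat\theta$ minimize over $\Theta$ the objective
\begin{equation}\label{eq:obj}
-\sum_{t=1}^T\frac1{n(n-1)}\sum_{i\ne j}I(y_{ti}>y_{tj})\,s\{f_{\theta_t}(x_i)-f_{\theta_t}(x_j);a_n\}+\lambda_n\mathcal P(\theta),
\end{equation}
where $\mathcal P(\theta)=\sum_j\|\mathbf W_0(j)\|_2$ is the group-Lasso penalty on the columns.

The objective is that of \citet{Li}, but the parameter set differs. We bound all parameters, count only the nonzero ones and allow a limit on the number of inputs. The reason for the limit is the identity $\sigma(z)-\sigma(-z)=z$. A linear function of all $p$ predictors can pass through the first layer with very small weights and be rescaled later, so small column norms do not by themselves limit complexity.

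\section{Theoretical Properties}

\subsection{Excess Risk Bounds}

Define
\[
\eta_t(x,\tilde x)=\E\{\sgn(Y_t-\widetilde Y_t)\mid X=x,\widetilde X=\tilde x\}.
\]
The signal strength of task $t$ is measured by a number $\delta_t\in[0,1]$.

\begin{assumption}\label{as:sep}
If $\delta_t>0$, then $\Pb\{|\eta_t(x,\widetilde X)|\le\delta_tu\}\le u$ for all $u>0$ and almost all $x$.
\end{assumption}

The choice $\delta_t=0$ is always allowed and imposes nothing. For $\delta_t>0$, this is a low-noise condition of the type used by \citet{CLV} and \citet{CR}. For example, it holds with $\delta_t=c_1/(2K_1)$ if $|\eta_t|\ge c_1|\Delta f_t^*|$ and $f_t^*(X)$ has a density bounded by $K_1$. The rates are expressed through
\begin{equation}\label{eq:psi}
\psi_t(u)=\frac{u^2}{\delta_t+|u|},\qquad
\Psi(\ell)=\max\Big\{\sum_{t=1}^T\psi_t(v_t):\ v=R^{1/2}z,\ \|z\|_2^2\le\ell\Big\},
\end{equation}
with $\psi_t(0)=0$. The function $\psi_t(u)$ is of order $|u|$ above the signal level $\delta_t$ and of order $u^2/\delta_t$ below it.

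We first record the effect of smoothing. Let $\Gamma_t(a)=H_t(f_t^*)-H_{t,a}(f_t^*)$ be the smoothing error at the target. All proofs are in the appendices.

\begin{proposition}\label{prop}
Under Assumptions \ref{as:err} and \ref{as:sep}, the following hold for all $a>0$.\\
(i) $0\le\cR(\bff)\le2\cR_a(\bff)$ for every $\bff$.\\
(ii) $\cR_a(\bff)\le\sum_t\exp(2\|f_t-f_t^*\|_\infty/a)\,\Gamma_t(a)$.\\
(iii) If $\epsilon_t$ has a density bounded by $K_0/2$, then $\Gamma_t(a)\le2\psi_t(K_0a)$. If $\Pb(|\Delta f_t^*|\le u)\le K_0u$ for all $u>0$, then $\Gamma_t(a)\le K_0a/2$.
\end{proposition}

By part (ii), an approximation error of order $a$ only multiplies the smoothing error by a constant. This removes the second term of \eqref{eq:old}. The next result controls the stochastic error and needs neither smoothness nor sparsity of the targets.

\begin{theorem}\label{thm:oracle}
Suppose that Assumptions \ref{as:err} and \ref{as:sep} hold. Put $V_n=S\{D\log(kWB)+\log(n/a_n)\}$ and $\ell=n^{-1}\log\{e\binom pk\}$. There is a universal constant $C$ such that
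\[
\E\cR(\bff_{\hat\theta})\le8\inf_{\theta\in\Theta}\{\cR_{a_n}(\bff_\theta)+\lambda_n\mathcal P(\theta)\}
+C\Big\{\sum_{t=1}^T\psi_t\big(\sqrt{V_n/n}\big)+\Psi(\ell)+T\ell\Big\}.
\]
\end{theorem}

The three terms in the last braces have different sources. The first is the cost of fitting each task on known predictors. The second is the cost of choosing the predictors in the presence of the errors. The third is the cost of observing only $n$ design points. The criterion itself fluctuates at order $T/\sqrt n$, because the tasks share a design. Given the design, however, the expected excess loss of every pair is nonnegative. A relative deviation bound therefore applies, and the design contributes $T\ell$ instead of $T\sqrt\ell$.

To obtain rates, let $\mathcal H^\beta(B_0)$ consist of the functions on $[0,1]^{p_s}$ whose partial derivatives up to order $\beta_0=\lceil\beta\rceil-1$ are bounded by $B_0$, and whose derivatives of order $\beta_0$ are H\"older with exponent $\beta-\beta_0$ and constant $B_0$.

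\begin{assumption}\label{as:sparse}
There is a set $\mathcal A^*$ of $p_s$ predictors such that, for every $t$, $f_t^*(x)=\tilde f_t(x_{\mathcal A^*})$ with $\tilde f_t\in\mathcal H^\beta(B_0)$.
\end{assumption}

\begin{assumption}\label{as:bias}
$\Gamma_t(a)\le K\psi_t(a)$ for every $t$ and $a\in(0,1]$.
\end{assumption}

By Proposition \ref{prop}(iii), Assumption \ref{as:bias} holds for errors with a bounded density. With $\delta_t=0$, it also holds for arbitrary errors if $f_t^*(X)$ has a bounded density. From here on, constants in $\lesssim$ and $\asymp$ depend only on $(p_s,\beta,B_0,K)$, and
\[
\rho_n=n^{-\beta/(2\beta+p_s)},\qquad
\bar\rho_n=(n/\log n)^{-\beta/(2\beta+p_s)},\qquad
\ell_n=\min\{1,(\log p)/n\}.
\]

\begin{corollary}\label{cor:rate}
Let $J=\lceil(n/\log n)^{1/(2\beta+p_s)}\rceil$. There are integers $D_0$ and $C_0$, depending only on $(p_s,\beta,B_0)$, for which the following holds. Take $k=p_s$, $D=D_0$, $W=S=C_0J^{p_s}$, $B=J^{C_0}$, $a_n=J^{-\beta}$ and $\lambda_n\le T/n$. Under Assumptions \ref{as:err}--\ref{as:sparse},
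\[
\E\cR(\bff_{\hat\theta})\lesssim\sum_{t=1}^T\{\Gamma_t(a_n)+\psi_t(\bar\rho_n)\}+\Psi(\ell_n)+T\ell_n .
\]
Under Assumption \ref{as:bias}, the terms $\Gamma_t(a_n)$ can be dropped.
\end{corollary}

The tuning does not involve $R$ or the $\delta_t$. For every polynomial growth of $p$ and every $T$, the risk per task under Assumption \ref{as:bias} is $O(\bar\rho_n)$. It is $O(\bar\rho_n^2)$ if the $\delta_t$ are bounded away from zero.

The further conditions behind \eqref{eq:old} are stated in a web appendix that is not part of the arXiv text of \citet{Li}, and we do not use them. If one knows only that $\Gamma_t(a)\lesssim a\log a^{-1}$, the order of the smoothing error in \eqref{eq:old}, the rate $\bar\rho_n$ acquires one more factor $\log n$. The column limit can also be removed at a price in $p$. With $k=p\le n$ and $S=C_0J^{p_s}+2p_sp$, which allows a dense shared layer of width $2p_s$, the same proof gives $\bar\rho_n+\sqrt{p\log n/n}$ per task.

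\subsection{Minimax Optimality}

Let $\mathcal M$ be the set of models \eqref{eq:model} that satisfy Assumptions \ref{as:err}--\ref{as:bias}, with $p$, $T$, $R$ and $\delta_1,\ldots,\delta_T$ given. Write
\[
\cR_n^*=\inf_{\hat\bff}\sup_{\mathcal M}\E\cR(\hat\bff),
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:minimax}
Fix $p_s\ge2$, $\beta>0$, $B_0>0$ and $K\ge2$. There is $\delta_0>0$, depending only on these constants, such that
\[
\cR_n^*\asymp\sum_{t=1}^T\psi_t(\rho_n)+\Psi(\ell_n)+T\ell_n
\]
for all $n\ge2$, $p\ge p_s$, $T\ge1$, all correlation matrices $R$ and all $\delta_1,\ldots,\delta_T\in[0,\delta_0]$.
\end{theorem}

The upper bound is attained by the smoothed rank criterion over a finite net of the H\"older ball. The network of Corollary \ref{cor:rate} is therefore optimal up to the logarithm in $\bar\rho_n$, and its other two terms are optimal up to constants.

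The lower bounds use normal errors and independent predictors with bounded densities, so they are not caused by heavy tails or collinearity. The first term is bounded below with independent errors, which Assumption \ref{as:err} permits for every $R$. The other two are bounded below with errors distributed exactly as $N(0,R)$.

\begin{corollary}\label{cor:cases}
Under the conditions of Theorem \ref{thm:minimax}, let all $\delta_t$ equal $\delta$, and write $\psi$ for the common function $\psi_t$. Define
\[
T_1=\frac{T^2}{\max_{\omega\in\{\pm1\}^T}\omega^\top R\omega},\qquad T_2=\frac{T}{\lambda_{\max}(R)}.
\]
(i) If $\delta=0$, then $\cR_n^*/T\asymp\rho_n+\sqrt{\ell_n/T_1}+\ell_n$.\\
(ii) If $\delta\ge\sqrt{\ell_n}$, then $\cR_n^*/T\asymp\psi(\rho_n)+\ell_n/(\delta T_2)+\ell_n$.\\
(iii) If $R=I$, then $\cR_n^*/T\asymp\psi(\rho_n)+\psi(\sqrt{\ell_n/T})+\ell_n$.
\end{corollary}

With independent errors and $\delta=0$, the selection cost falls from $\sqrt{\ell_n}$ for one task to $\sqrt{\ell_n/T}$, and it stops falling when $T$ reaches $1/\ell_n$. If instead $\delta$ is a positive constant, the rate is $\rho_n^2+\ell_n$ for every $T$ and $R$. In the worst case, sharing thus helps only when individual signals are weak. The two effective task numbers can differ widely. If $\sqrt T$ tasks have one common error and all other errors are independent, then $T_1\asymp T$ but $T_2=\sqrt T$.

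Stronger conditions on the individual tasks may allow a smaller first term. The next result carries any such gain over to the multitask problem, using hold-out selection as in \citet{Massart}.

\begin{corollary}\label{cor:holdout}
Suppose that Assumptions \ref{as:err} and \ref{as:sep} hold and $n\ge4$. Let $\hat\bff_A$, $A\in\mathfrak A$, be finitely many estimators computed from the first $\lfloor n/2\rfloor$ observations. Let $\hat A$ maximize the empirical version of $\sum_tH_t(\hat f_{t,A})$ on the remaining observations. With $\ell=n^{-1}\log(e|\mathfrak A|)$ and a universal $C$,
\[
\E\cR(\hat\bff_{\hat A})\le4\min_{A\in\mathfrak A}\E\cR(\hat\bff_A)+C\{\Psi(\ell)+T\ell\}.
\]
\end{corollary}

For example, let $\hat\bff_A$ apply any single-task method to the predictors in $A$, for each set $A$ of size at most a fixed $k\ge p_s$. The total risk is then bounded, up to constants, by the sum of the single-task risks with $\mathcal A^*$ known, plus $\Psi(\ell_n)+T\ell_n$. Only an upper bound on $p_s$ is needed.

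\subsection{Variable Selection}

Let $\widehat{\mathcal A}$ index the nonzero columns of the estimated $\mathbf W_0$. Let $g_n$ be the infimum of $\cR(\bff)$ over all $\bff$ that depend only on a set $A\ne\mathcal A^*$ of at most $p_s$ predictors.

\begin{corollary}\label{cor:select}
Suppose that Assumptions \ref{as:err}--\ref{as:bias} hold and $g_n>0$. The estimator of Corollary \ref{cor:rate} satisfies
\[
\Pb(\widehat{\mathcal A}\ne\mathcal A^*)\lesssim g_n^{-1}\Big\{\sum_{t=1}^T\psi_t(\bar\rho_n)+\Psi(\ell_n)+T\ell_n\Big\}.
\]
\end{corollary}

If $g_n/T$ is bounded away from zero, selection is consistent whenever $\log p=o(n)$. This requires $p_s$ to be known. It replaces the growth condition on network parameters in \citet{Li} by a condition on the model alone.

\section{Discussion}

We have determined the minimax excess rank risk in the multitask transformation model with shared sparsity. Error dependence and signal strength enter the selection cost through the single quantity $\Psi$, and the common design sets a floor that no number of tasks can lower.

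Several questions remain. First, our bounds, like \eqref{eq:old}, concern a global minimizer and give no guarantee for gradient-based training. Second, the floor $T\ell_n$ is proved with a design that gives small probability to one region. We do not determine its size when the design density is bounded below. Third, Theorem \ref{thm:minimax} concerns the class $\mathcal M$. On smaller classes, Corollary \ref{cor:holdout} still applies, but the first term need not be sharp.

\appendix
\section{Preliminaries and Proof of Proposition \ref{prop}}

We use the following consequences of \eqref{eq:psi} without comment. The function $\psi_t$ increases with $|u|$ and lies between one half of $\min(|u|,u^2/\delta_t)$ and that minimum. For $c\ge1$, $\psi_t(cu)\le c^2\psi_t(u)$ and $\Psi(c\ell)\le c\Psi(\ell)$. For $|u|\le1$, $u^2\le2\psi_t(u)$. Since $R_{tt}=1$, every $v$ in \eqref{eq:psi} has $|v_t|\le\sqrt\ell$.

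A \emph{rule} is a measurable function $r(x,\tilde x)\in[-1,1]$ with $r(x,\tilde x)=-r(\tilde x,x)$. Put $r_t^*=\sgn\eta_t$ and
\[
\cE_t(r)=\E(|\eta_t|-\eta_tr)=\E(|\eta_t|\,|r-r_t^*|),\qquad
U_t(r)=\frac1{n(n-1)}\sum_{i\ne j}\sgn(y_{ti}-y_{tj})\,r(x_i,x_j).
\]
Then $\E\{U_t(r_t^*)-U_t(r)\}=\cE_t(r)$. A score $f$ defines the rules $r_f^0=\sgn\Delta f$ and $r_f^a=\tanh\{\Delta f/(2a)\}=2s(\Delta f;a)-1$.

The function
\[
\bar\eta_t(u,v)=\E\sgn\{\mathcal D_t(u+\epsilon_t)-\mathcal D_t(v+\tilde\epsilon_t)\}
\]
is nondecreasing in $u$ and vanishes at $u=v$. Since $\eta_t=\bar\eta_t\{f_t^*(X),f_t^*(\widetilde X)\}$, we have $\eta_t\sgn\Delta f_t^*=|\eta_t|$. Exchanging the two observations shows that
\[
\E\{I(Y_t>\widetilde Y_t)(1+r)/2\}=\tfrac12\Pb(Y_t>\widetilde Y_t)+\tfrac14\E(\eta_tr).
\]
Therefore
\begin{equation}\label{eq:ident}
H_t(f_t^*)-H_t(f)=\tfrac14\cE_t(r_f^0),\qquad H_t(f_t^*)-H_{t,a}(f)=\tfrac14\cE_t(r_f^a).
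\end{equation}
In the same way, the empirical version of $H_{t,a}(f)$ is $U_t(r_f^a)/4$ plus a term that does not depend on $f$. The same holds for $H_t(f)$ with $r_f^0$.

\begin{proof}[Proof of Proposition \ref{prop}]
(i) Wherever $\eta_t\ne0$ and $r_f^0\ne r_t^*$, we have $|r_f^a-r_t^*|\ge1$ and $|r_f^0-r_t^*|\le2$. Now apply \eqref{eq:ident}.

(ii) By \eqref{eq:ident},
\[
H_t(f_t^*)-H_{t,a}(f)=\tfrac12\E\frac{|\eta_t|}{1+\exp(r_t^*\Delta f/a)}.
\]
Where $\eta_t\ne0$, $r_t^*\Delta f\ge|\Delta f_t^*|-2\|f-f_t^*\|_\infty$. The claim follows from $1+e^{z-c}\ge e^{-c}(1+e^z)$ for $c\ge0$.

(iii) The last display gives $\Gamma_t(a)\le\frac12\E(|\eta_t|e^{-|\Delta f_t^*|/a})$. The second claim follows from
\[
\E e^{-|\Delta f_t^*|/a}=\int_0^\infty\Pb(|\Delta f_t^*|\le au)e^{-u}\,du\le K_0a.
\]
For the first, $z\mapsto\sgn\{\mathcal D_t(z)-y\}$ is monotone with total variation at most 2. Hence $\bar\eta_t$ is $K_0$-Lipschitz in $u$, and $|\eta_t|\le K_0|\Delta f_t^*|$. Put $c=K_0a$. Using $ze^{-z/c}\le ce^{-z/(2c)}$ and Assumption \ref{as:sep},
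\[
\Gamma_t(a)\le\frac c2\,\E e^{-|\eta_t|/(2c)}\le\frac c2\min(1,2c/\delta_t)\le2\psi_t(c).\qedhere
\]
\end{proof}

\section{A Uniform Inequality for Dependent Tasks}

We use three published results.
\begin{itemize}
\item \emph{Bounded differences} \citep{McDiarmid}. If $N$ is a centered function of independent variables, and changing the $i$th variable changes $N$ by at most $c_i$, then $\E e^{\tau N}\le\exp(\tau^2\sum_ic_i^2/8)$.
\item \emph{Gaussian H\"older inequality} \citep[Theorem 1(i)]{CDP}, a form of the Brascamp--Lieb inequality. Let $\mathbf Z_1,\ldots,\mathbf Z_T\in\mathbb R^n$ be centered and jointly normal with covariance $R\otimes I_n$. If $R\preceq\diag(\kappa_t)$ and $F_t\ge0$ are measurable, then
\[
\E\prod_tF_t(\mathbf Z_t)\le\prod_t\{\E F_t(\mathbf Z_t)^{\kappa_t}\}^{1/\kappa_t}.
\]
\item \emph{Little Grothendieck inequality} \citep{Rietz,Nesterov}. If $P\succeq0$ and $M$ is a correlation matrix, then $\langle P,M\rangle\le\frac\pi2\max_{\omega\in\{\pm1\}^T}\omega^\top P\omega$.
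\end{itemize}

The first lemma supplies H\"older exponents that match $\Psi$. When all $\delta_t=0$, it is the classical Pietsch factorization, whose semidefinite form appears in \citet{Tropp}.

\begin{lemma}\label{lem:sdp}
Let $\ell>0$, $\Psi=\Psi(\ell)$ and $\mu=\ell/(\pi\Psi)$. There are $y_t\ge0$ with $\sum_ty_t\le\Psi/2$ and $\mu R\preceq\diag(\delta_t+y_t)$.
\end{lemma}

\begin{proof}
By semidefinite duality, with both problems strictly feasible,
\[
\min\Big\{\sum_ty_t:y\ge0,\ \mu R\preceq\diag(\delta_t+y_t)\Big\}
=\max\Big\{\mu\langle R,M\rangle-\sum_t\delta_tM_{tt}:M\succeq0,\ M_{tt}\le1\Big\}.
\]
Fix a feasible $M$. Put $w_t=M_{tt}^{1/2}\le1$, $\Lambda_0=\sum_t\delta_tw_t^2$ and
\[
\Lambda=\max\Big\{\sum_tw_t|v_t|:v=R^{1/2}z,\ \|z\|_2^2\le\ell\Big\}
=\sqrt\ell\max_{\omega\in\{\pm1\}^T}\|R^{1/2}\diag(w)\omega\|_2 .
\]
We can write $M=\diag(w)M'\diag(w)$ with a correlation matrix $M'$. The little Grothendieck inequality then gives $\langle R,M\rangle\le\pi\Lambda^2/(2\ell)$. For a $v$ attaining $\Lambda$, the Cauchy--Schwarz inequality gives
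\[
\Lambda^2\le\sum_t\psi_t(v_t)\sum_tw_t^2(\delta_t+|v_t|)\le\Psi(\Lambda_0+\Lambda)\le\Psi\Lambda_0+\frac{\Psi^2+\Lambda^2}2 .
\]
Hence $\mu\langle R,M\rangle\le\Lambda^2/(2\Psi)\le\Lambda_0+\Psi/2$, and the dual value is at most $\Psi/2$.
\end{proof}

\begin{lemma}\label{lem:unif}
Suppose that Assumptions \ref{as:err} and \ref{as:sep} hold. Let $\mathfrak A$ be a finite set, $\ell=n^{-1}\log(e|\mathfrak A|)$ and $V\ge0$. For each $t$ and $A\in\mathfrak A$, let $\mathcal C_{t,A}$ be a fixed nonempty set of at most $e^V$ rules. There is a random variable $\Xi$ such that, for all $A$ and all $r_t\in\mathcal C_{t,A}$,
\[
\sum_t\cE_t(r_t)\le4\sum_t\{U_t(r_t^*)-U_t(r_t)\}+\Xi,
\]
and $\E\Xi\le C\{\sum_t\psi_t(\sqrt{V/n})+\Psi(\ell)+T\ell\}$ with a universal constant $C$.
\end{lemma}

\begin{proof}
If $V>n$, take $\Xi=10T$. So assume $V\le n$, and let $\mathbf X=(x_1,\ldots,x_n)$. For a task $t$ and a rule $r$, define
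\[
w_{ij}=\tfrac12|r-r_t^*|(x_i,x_j),\qquad
d_i=\frac1{n-1}\sum_{j\ne i}w_{ij},\qquad
q_t(r)=\frac1n\sum_id_i^2 .
\]
All three lie in $[0,1]$. With $\eta_{ij}=\eta_t(x_i,x_j)$, put
\[
\widehat\cE_t(r)=\frac2{n(n-1)}\sum_{i\ne j}|\eta_{ij}|w_{ij},\qquad
N_t(r)=\widehat\cE_t(r)-\{U_t(r_t^*)-U_t(r)\}.
\]
Then $\E\{N_t(r)\mid\mathbf X\}=0$.

\emph{Step 1: the design.} Let $n_0=\lfloor n/2\rfloor$. By the representation of \citet{Hoeffding}, $\widehat\cE_t(r)$ is an average, over permutations of the sample, of means of $n_0$ independent variables in $[0,2]$ with expectation $\cE_t(r)$. Jensen's inequality and $e^{-z}\le1-z/2$ on $[0,1]$ give
\[
\E\exp\{-n_0\widehat\cE_t(r)/2\}\le\exp\{-n_0\cE_t(r)/4\}.
\]
Let $Q_t$ be the maximum of $\cE_t(r)/2-\widehat\cE_t(r)$ over $r\in\bigcup_A\mathcal C_{t,A}$. Then $\E e^{n_0Q_t/2}\le e^V|\mathfrak A|$. Since $n_0\ge n/3$,
\begin{equation}\label{eq:s1}
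\E Q_t\le6(V/n+\ell)\le12\psi_t(\sqrt{V/n})+6\ell .
\end{equation}

\emph{Step 2: signal strength.} Suppose that $\delta_t>0$, and define
\[
F_i(u)=\frac1{n-1}\sum_{j\ne i}I(|\eta_{ij}|\le\delta_tu),\qquad
\zeta_{ti}=\int_0^1\{F_i(u)-2u\}_+\,du .
\]
Given $x_i$, $F_i(u)$ has mean at most $u$ and variance at most $u/(n-1)$. The inequality $(z-u)_+\le z^2/(4u)$ therefore gives $\E\zeta_{ti}\le1/\{4(n-1)\}\le\ell$. For every rule,
\[
\frac1{n-1}\sum_{j\ne i}|\eta_{ij}|w_{ij}\ge\delta_t\int_0^{d_i/2}\{d_i-F_i(u)\}\,du\ge\delta_t(d_i^2/4-\zeta_{ti}).
\]
Averaging over $i$, with $\zeta_t=n^{-1}\sum_i\zeta_{ti}$, we obtain
\begin{equation}\label{eq:s2}
\delta_tq_t(r)\le2\widehat\cE_t(r)+4\zeta_t,\qquad\E\zeta_t\le\ell .
\end{equation}
When $\delta_t=0$, this holds with $\zeta_t=0$.

\emph{Step 3: the errors of one task.} Let
\[
G_{t,A}=\max_{r\in\mathcal C_{t,A}}\{N_t(r)-\delta_tq_t(r)/4\}.
\]
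Given $\mathbf X$, changing $y_{ti}$ changes $N_t(r)$ by at most $8d_i/n$. Hence $\E(e^{\tau N_t(r)}\mid\mathbf X)\le\exp\{8\tau^2q_t(r)/n\}$. For $b>0$ with $b\ge\delta_t$, take $\tau=nb/32$. Summing over $r$ and using $q_t\le1$ gives
\[
\frac1\tau\log\E(e^{\tau G_{t,A}}\mid\mathbf X)\le\frac{32V}{nb}+\frac{b-\delta_t}4 .
\]
Take $\mu$ and $y_t$ from Lemma \ref{lem:sdp}. Put $u=\sqrt{V/n}$ and $b_t=\delta_t+y_t+\psi_t(u)$. Then $b_t\ge\mu>0$. Also $b_t\ge(\delta_t+u)/2$, because $\delta_t^2+u^2\ge(\delta_t+u)^2/2$. Thus, with $\tau_t=nb_t/32$,
\begin{equation}\label{eq:s3}
\frac1{\tau_t}\log\E(e^{\tau_tG_{t,A}}\mid\mathbf X)\le65\psi_t(u)+y_t/4 .
\end{equation}

\emph{Step 4: combining the tasks.} Put $\kappa_t=b_t/\mu\ge1$ and $\gamma=n\mu/32$. Then $R\preceq\diag(\kappa_t)$ and $\gamma\kappa_t=\tau_t$. Given $\mathbf X$, $G_{t,A}$ depends only on the $n$ copies of $(Z_t,\xi_t)$. Integrate out the independent $\xi_t$, apply the Gaussian H\"older inequality, and then apply Jensen's inequality in $\xi_t$. This gives
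\[
\E\big(e^{\gamma\sum_tG_{t,A}}\mid\mathbf X\big)\le\prod_t\big\{\E(e^{\tau_tG_{t,A}}\mid\mathbf X)\big\}^{1/\kappa_t}.
\]
By \eqref{eq:s3} and summation over $A$,
\begin{equation}\label{eq:s4}
\E\max_A\sum_tG_{t,A}\le\frac{n\ell}\gamma+\sum_t\Big\{65\psi_t(u)+\frac{y_t}4\Big\}
\le\Big(32\pi+\frac18\Big)\Psi(\ell)+65\sum_t\psi_t(u).
\end{equation}

Finally, for $r\in\mathcal C_{t,A}$, \eqref{eq:s2} gives
\[
U_t(r_t^*)-U_t(r)\ge\widehat\cE_t(r)-G_{t,A}-\frac{\delta_tq_t(r)}4
\ge\frac{\cE_t(r)}4-\frac{Q_t}2-\zeta_t-G_{t,A}.
\]
Take $\Xi=4\max_A\sum_tG_{t,A}+\sum_t(2Q_t+4\zeta_t)$, and use \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s4}.
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $\mathfrak A$ consist of the sets of $k$ predictors. For $A\in\mathfrak A$, we first cover the single-task networks with inputs in $A$, following \citet{SH}.

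Put $\bar W=\max(W,k)$ and $G=2B(\bar W+1)$. The function $\sigma$ is 2-Lipschitz and $|\sigma(z)|\le|z|$, so the inputs of layer $l$ are bounded by $G^l$. Suppose that every parameter moves by at most $h$ within $[-B,B]$. The largest change $E_l$ in an output of layer $l$ satisfies $E_l\le GE_{l-1}+hG^{l+1}$, with $E_{-1}=0$. Hence $E_D\le(D+1)hG^{D+1}$. Choose $h$ to make this bound equal to $a_n/n$. Selecting the positions of the nonzero parameters and rounding them toward zero to multiples of $h$ gives a uniform $(a_n/n)$-cover of size at most
\[
\{(D+1)(\bar W+1)^2(2B/h+1)\}^S\le e^{CV_n}.
\]

Let $\mathcal C_{t,A}$ consist of the rules $r_f^{a_n}$ with $f$ in this cover. The rules $\hat r_t$ of the estimated networks at smoothing level $a_n$ are uniformly within $1/n$ of elements of $\mathcal C_{t,A}$, for one common $A$. Both $\cE_t$ and $U_t$ are 1-Lipschitz in the uniform norm, so Lemma \ref{lem:unif} gives
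\[
\sum_t\cE_t(\hat r_t)\le4\sum_t\{U_t(r_t^*)-U_t(\hat r_t)\}+\Xi+5T/n .
\]
Fix $\theta\in\Theta$, with rules $r_t$. Since $\hat\theta$ minimizes \eqref{eq:obj}, $\sum_tU_t(\hat r_t)\ge\sum_tU_t(r_t)-4\lambda_n\mathcal P(\theta)$. Take expectations and use \eqref{eq:ident} and Proposition \ref{prop}(i):
\[
\E\cR(\bff_{\hat\theta})\le\tfrac12\E\sum_t\cE_t(\hat r_t)\le8\cR_{a_n}(\bff_\theta)+8\lambda_n\mathcal P(\theta)+\tfrac12\E\Xi+3T/n .
\]
The theorem follows because $1/n\le\ell$.
\end{proof}

The next lemma adapts the constructions of \citet{Yarotsky} and \citet{OhnKim} to our shared layer.

\begin{lemma}\label{lem:approx}
There are integers $D_0,C_0$, depending only on $(p_s,\beta,B_0)$, with the following property. For every integer $J\ge2$, each $f\in\mathcal H^\beta(B_0)$ is uniformly within $C_0J^{-\beta}$ of a network with first layer $x\mapsto(x,-x)$ and depth $D_0$. Its width and number of nonzero parameters are at most $C_0J^{p_s}$, and its parameters are bounded by $J^{C_0}$.
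\end{lemma}

\begin{proof}
Let $\phi(z)=(z+1)_+-2z_++(z-1)_+$. For $\nu\in\{0,\ldots,J\}^{p_s}$, let $P_\nu$ be the Taylor polynomial of $f$ of degree $\beta_0$ at $\nu/J$. The products $\prod_j\phi(Jx_j-\nu_j)$ form a partition of unity, so
\[
\Big|f(x)-\sum_\nu P_\nu(x)\prod_j\phi(Jx_j-\nu_j)\Big|\lesssim J^{-\beta}.
\]
Expanding each $P_\nu$ in monomials writes the sum as a combination, with bounded coefficients, of $O(J^{p_s})$ products. Each product has at most $p_s+\beta_0$ factors, of the form $x_j$ or $\phi(Jx_j-\nu_j)$, with values in $[0,1]$.

For $0<\gamma\le1$,
\[
\sigma(z)-\sigma(-z)=z,\quad|\gamma\sigma(z/\gamma)-z_+|\le\gamma,\quad
\big|2\gamma^{-2}\{\sigma(\gamma z)+\sigma(-\gamma z)\}-z^2\big|\le\gamma^2z^4/12 .
\]
The last inequality follows from $\sigma(z)+\sigma(-z)=z\tanh(z/2)$. The first identity recovers $x$ from the shared layer and carries values through later layers. The second relation computes each $\phi$ factor within $4\gamma$. The third, with $4zz'=(z+z')^2-(z-z')^2$, multiplies bounded numbers within $O(\gamma)$.

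Each product is therefore computed within $O(\gamma)$ by a subnetwork of bounded size and depth, with parameters $O(J\gamma^{-2})$. Run these subnetworks in parallel, pad them to equal depth, combine their outputs and take $\gamma=J^{-\beta-p_s}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The claim is trivial if $\ell_n=1$, since $\cR\le T$. Otherwise $\ell\le(p_s+2)\ell_n$ in Theorem \ref{thm:oracle}. Apply Lemma \ref{lem:approx} to each $\tilde f_t$, with the common first layer $(x_{\mathcal A^*},-x_{\mathcal A^*})$. This gives $\theta\in\Theta$ with $\mathcal P(\theta)=\sqrt2\,p_s$. By Proposition \ref{prop}(ii), $\cR_{a_n}(\bff_\theta)\le e^{2C_0}\sum_t\Gamma_t(a_n)$. It remains to note that $V_n/n\lesssim J^{p_s}\log n/n\lesssim\bar\rho_n^2$, $a_n\le\bar\rho_n$ and $\lambda_n\lesssim T\ell_n$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:holdout} and \ref{cor:select}]
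For Corollary \ref{cor:holdout}, condition on the first part of the sample. Apply Lemma \ref{lem:unif} to the second part with $V=0$, taking $\mathcal C_{t,A}$ to be the single rule $\sgn\Delta\hat f_{t,A}$. The choice $\hat A$ maximizes $\sum_tU_t$, so on the right side it can be replaced by any fixed $A$. Take expectations and use \eqref{eq:ident}. Halving the sample at most doubles $\ell$ and $\Psi(\ell)$.

For Corollary \ref{cor:select}, $\widehat{\mathcal A}\ne\mathcal A^*$ implies $\cR(\bff_{\hat\theta})\ge g_n$. Apply Markov's inequality and Corollary \ref{cor:rate}.
\end{proof}

\section{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{cor:cases}}

\subsection{Upper Bound}

By \citet{KT}, $\mathcal H^\beta(B_0)$ has a uniform $\rho_n$-net whose log-cardinality is $V\lesssim\rho_n^{-p_s/\beta}=n\rho_n^2$. Maximize the smoothed empirical criterion, with $a=\rho_n$, over a common set $A$ of $p_s$ predictors and one net element per task. Let $\bff$ consist of net elements on $\mathcal A^*$ within $\rho_n$ of the targets. As in the proof of Theorem \ref{thm:oracle}, Lemma \ref{lem:unif} bounds the risk by $8\cR_{\rho_n}(\bff)+\E\Xi/2$. Proposition \ref{prop}(ii) and Assumption \ref{as:bias} give $\cR_{\rho_n}(\bff)\le e^2K\sum_t\psi_t(\rho_n)$. This proves the upper bound when $\ell_n<1$, and the case $\ell_n=1$ is trivial.

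\subsection{A Family of Models}

Let $I_0=[0,1/4]$ and $I_1=[3/4,1]$. Fix a smooth function $g$ on $[0,1]$ with $g(u)=8u-1$ on $I_0$ and $g(u)=4u-7/2$ on $I_1$. Thus $g(I_0)=[-1,1]$ and $g(I_1)=[-1/2,1/2]$.

We consider designs with independent coordinates. With probability $1-m$, $X_1$ is uniform on $I_0$. With probability $m\le1/2$, it has a density on $I_1$ bounded by 8. Let $P_1$ be the law of $X$ given $X_1\in I_1$. Set
\begin{equation}\label{eq:family}
Y_t=f_t^*(X)+\epsilon_t,\qquad f_t^*(x)=\alpha_tg(x_1)+v_t\varphi_t(x),\qquad\alpha_t=15\delta_t+2|v_t| .
\end{equation}
Here each $\epsilon_t$ is standard normal and $0<|v_t|\le c$. The function $\varphi_t$ equals $0$ almost surely when $X_1\in I_0$, and $\pm1$ almost surely when $X_1\in I_1$. The constants $c\le1/2$ and $\delta_0$ are chosen small, and in particular $15\delta_0+3c\le1$.

These models satisfy Assumptions \ref{as:sep} and \ref{as:bias}. Indeed, $|f_t^*(X)|\le1$ and $\eta_t=2\Phi(\Delta f_t^*/\sqrt2)-1$, where $\Phi$ is the normal distribution function. Hence
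\begin{equation}\label{eq:eta}
|\Delta f_t^*|/3\le|\eta_t|\le|\Delta f_t^*| .
\end{equation}
Splitting according to the three values of $\varphi_t$ shows that the density of $f_t^*(X)$ is at most $(1/2+2m+2m)/\alpha_t\le5/(2\alpha_t)$. Thus $\Pb\{|\eta_t(x,\widetilde X)|\le\delta_tu\}\le15\delta_tu/\alpha_t\le u$. Assumption \ref{as:bias} follows from Proposition \ref{prop}(iii) with $K_0=1$.

We next reduce ranking to the estimation of $\varphi_t$. For $x$ with $x_1\in I_1$, let
\[
\mathcal N_t(x)=\{\tilde x:\tilde x_1\in I_0,\ |g(\tilde x_1)-g(x_1)|\le|v_t|/(2\alpha_t)\}.
\]
Since $|v_t|/(2\alpha_t)\le1/4$, this set has probability $(1-m)|v_t|/(2\alpha_t)\ge|v_t|/(4\alpha_t)$. On it, $r_t^*(x,\tilde x)=\sgn(v_t)\varphi_t(x)$, and $|\eta_t|\ge|v_t|/6$ by \eqref{eq:eta}. Given an estimator $\hat f_t$, define
\[
\hat\varphi_t(x)=\sgn(v_t)\,\E_{\widetilde X}\big[\sgn\{\hat f_t(x)-\hat f_t(\widetilde X)\}\mid\widetilde X\in\mathcal N_t(x)\big].
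\]
For a fixed design and fixed $v$, this is a statistic, since its definition does not involve $\varphi_t$. By \eqref{eq:ident}, Jensen's inequality and $\alpha_t\le15(\delta_t+|v_t|)$,
\begin{equation}\label{eq:reduce}
\cR(\hat\bff)\ge\frac m{1440}\sum_t\psi_t(v_t)\,\|\hat\varphi_t-\varphi_t\|_{L^1(P_1)} .
\end{equation}

We apply \eqref{eq:reduce} to three subfamilies, using the standard arguments of Assouad and Fano \citep[Chapter 2]{Tsybakov}. The minimax risk is at least the average of the three resulting bounds.

\subsection{The Estimation Term}

Take independent errors, $m=1/2$, $J=\lceil n^{1/(2\beta+p_s)}\rceil$ and $v_t=cJ^{-\beta}$. Divide $I_1$ into $J$ equal intervals, and let $I_1'$ be the union of their middle halves. Let $X_2,\ldots,X_p$ be uniform on $I_1'$, and let $X_1$ be uniform on $I_1'$ given $X_1\in I_1$.

The division splits $I_1^{p_s}$ into $J^{p_s}$ cubes. Let $\chi_\nu$ be a rescaled copy of one smooth bump, supported in the interior of cube $\nu$ and equal to 1 on the product of its middle halves. Put
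\[
\varphi_t=\sum_\nu\omega_{t\nu}\chi_\nu(x_1,\ldots,x_{p_s}),\qquad\omega_{t\nu}\in\{\pm1\}.
\]
The H\"older norm of $\varphi_t$ is $O(J^\beta)$, so Assumption \ref{as:sparse} holds for small $c$ and $\delta_0$.

Changing one sign gives a model at Kullback--Leibler divergence $nJ^{-p_s}v_t^2\le c^2$, and hence at total variation distance at most $1/2$. For fixed $x$ in cube $\nu$, we have $|\hat\varphi_t(x)-1|+|\hat\varphi_t(x)+1|\ge2$. So the average of $\E|\hat\varphi_t(x)-\omega_{t\nu}|$ over the two values of this sign is at least $1/2$. Averaging over all signs and using \eqref{eq:reduce} gives
\[
\cR_n^*\gtrsim\sum_t\psi_t(\rho_n).
\]
If $p\le16$, then $\ell_n\le3\rho_n^2$, and this term dominates the other two. We therefore assume $p\ge17$ from now on.

\subsection{The Two Selection Terms}

Take $\epsilon\sim N(0,R)$. Let $X_2,\ldots,X_p$ be uniform on $I_0\cup I_1$, and let $X_1$ be uniform on $I_1$ given $X_1\in I_1$. Fix a smooth function $\chi$ equal to 0 on $I_0$ and to 1 on $I_1$. For $j=2,\ldots,p$, model $j$ uses in every task the function
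\[
\varphi^{(j)}(x)=\chi(x_1)\{2\chi(x_j)-1\}.
\]
It involves two predictors and has bounded H\"older norm, so Assumption \ref{as:sparse} holds for small $c$ and $\delta_0$.

Under $P_1$, the $\varphi^{(j)}$ are independent fair signs, so their pairwise $L^1(P_1)$ distances equal 1. Draw $j$ uniformly, and let $\mathcal I$ be its mutual information with the data. If $\mathcal I\le\frac14\log(p-1)$, Fano's inequality shows that every test of $j$ errs with probability at least $1/2$. Applying this to the test that selects the $\varphi^{(j)}$ closest to $\hat\varphi_t$ gives an average error $\E\|\hat\varphi_t-\varphi^{(j)}\|_{L^1(P_1)}\ge1/4$ for each $t$. Thus, by \eqref{eq:reduce},
\begin{equation}\label{eq:fano}
\mathcal I\le\tfrac14\log(p-1)\quad\Longrightarrow\quad\cR_n^*\gtrsim m\sum_t\psi_t(v_t).
\end{equation}

\emph{The term $\Psi(\ell_n)$.} Choose $z$ with $\|z\|_2^2\le\ell_n$ such that $v'=R^{1/2}z$ has no zero coordinate and $\sum_t\psi_t(v_t')\ge\Psi(\ell_n)/2$. This is possible by continuity, since no row of $R^{1/2}$ vanishes. Take $v=cv'$ and $m=1/2$.

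The divergence of $N(\pm cR^{1/2}z,R)$ from $N(0,R)$ is at most $c^2\|z\|_2^2/2$, because these laws are the images of $N(\pm cz,I)$ and $N(0,I)$ under $R^{1/2}$. Comparing each model with the one in which $\varphi_t\equiv0$ gives
\[
\mathcal I\le nmc^2\ell_n/2\le c^2(\log p)/4\le\tfrac14\log(p-1).
\]
By \eqref{eq:fano}, $\cR_n^*\gtrsim\Psi(\ell_n)$.

\emph{The term $T\ell_n$.} Take $v_t=c$ for all $t$, and $m=\ell_n/8$. Given the design, the responses depend on $j$ only through the signs $\varphi^{(j)}(x_i)$ at the points with $x_{i1}\in I_1$. The expected number of these points is $nm$. Whatever the number of tasks,
\[
\mathcal I\le nm\log2\le(\log p)/8\le\tfrac14\log(p-1).
\]
Since $\psi_t(c)\ge c^2/2$, \eqref{eq:fano} gives $\cR_n^*\gtrsim T\ell_n$. This completes the proof of Theorem \ref{thm:minimax}.\qed

\begin{proof}[Proof of Corollary \ref{cor:cases}]
If $\delta=0$, then
\[
\Psi(\ell)=\max_{\|z\|_2^2\le\ell}\|R^{1/2}z\|_1=\big(\ell\max_\omega\omega^\top R\omega\big)^{1/2}.
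\]
If $\delta\ge\sqrt\ell$, then $\psi(v_t)\asymp v_t^2/\delta$ for every $v$ in \eqref{eq:psi}, so $\Psi(\ell)\asymp\ell\lambda_{\max}(R)/\delta$. If $R=I$, the function $w\mapsto w/(\delta+\sqrt w)$ is increasing and concave, so $\Psi(\ell)=T\psi(\sqrt{\ell/T})$. Substitute these expressions in Theorem \ref{thm:minimax}.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Chen et al.(2015)]{CDP} Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 643--689.
\bibitem[Cl\'emen\c{c}on et al.(2008)]{CLV} Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics} 36, 844--874.
\bibitem[Cl\'emen\c{c}on and Robbiano(2011)]{CR} Cl\'emen\c{c}on, S. and Robbiano, S. (2011). Minimax learning rates for bipartite ranking and plug-in rules. \emph{Proceedings of ICML}, 441--448.
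\bibitem[Guedj and Robbiano(2018)]{GR} Guedj, B. and Robbiano, S. (2018). PAC-Bayesian high dimensional bipartite ranking. \emph{Journal of Statistical Planning and Inference} 196, 70--86.
\bibitem[Han(1987)]{Han} Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{Journal of Econometrics} 35, 303--316.
\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\bibitem[Jin and Rao(2011)]{JinRao} Jin, Y. and Rao, B. D. (2011). Support recovery of sparse signals in the presence of multiple measurement vectors. arXiv:1109.1895.
\bibitem[Kolmogorov and Tikhomirov(1959)]{KT} Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk} 14, 3--86.
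\bibitem[Li et al.(2026)]{Li} Li, H., Wang, T., Zhang, S. and Ma, S. (2026). Deep multitask learning for mixed-type outcomes with shared sparsity. arXiv:2607.00995.
\bibitem[Lim and Kolar(2026)]{LimKolar} Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.
\bibitem[Lounici et al.(2011)]{Lounici} Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Annals of Statistics} 39, 2164--2204.
\bibitem[Massart(2007)]{Massart} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem[McDiarmid(1989)]{McDiarmid} McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\bibitem[Nakada and Cai(2026)]{NakadaCai} Nakada, R. and Cai, T. (2026). Shared representation learning for contrastive and ranking objectives: population targets and minimax-optimal transfer. arXiv:2612.25860.
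\bibitem[Nesterov(1998)]{Nesterov} Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software} 9, 141--160.
\bibitem[Ohn and Kim(2019)]{OhnKim} Ohn, I. and Kim, Y. (2019). Smooth function approximation by deep neural networks with general activation functions. \emph{Entropy} 21, 627.
\bibitem[Rietz(1974)]{Rietz} Rietz, R. E. (1974). A proof of the Grothendieck inequality. \emph{Israel Journal of Mathematics} 19, 271--276.
\bibitem[Schmidt-Hieber(2020)]{SH} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics} 48, 1875--1897.
\bibitem[Tropp(2009)]{Tropp} Tropp, J. A. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. \emph{Proceedings of SODA}, 978--986.
\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
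\bibitem[Wang et al.(2024)]{Wang} Wang, T., Zhang, S., Zhang, S., Huang, J. and Ma, S. (2024). Deep transformation model. arXiv:2410.19226.
\bibitem[Yang and Tokdar(2015)]{YangTokdar} Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Annals of Statistics} 43, 652--674.
\bibitem[Yarotsky(2017)]{Yarotsky} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114.
\end{thebibliography}

\end{document}
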